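# THE PARETO FRONTIERS OF LFS PROGRAMS

Claude

*Autonomous unpublished manuscript*

*Summary.* Neralić and Zlobec proved that an efficient point of a convex program is properly efficient if all functions have locally flat surfaces (LFS) there. We ask which Pareto frontiers can be brought under this theorem by a convex reformulation with arbitrarily many variables. Consider a smooth piece of a frontier with positive normals. With two objectives it always has an LFS formulation. With three or more it has one if, and only if, it satisfies an equation $\sum_k h_k(y_k)=0$ with concave increasing $h_k$. The LFS property at even one point forces the Hessian there to have a diagonal form. This gives quadratic programs for which no reformulation is LFS at any point of the piece. With three objectives, the LFS points at which the web curvature is nonzero have Hausdorff dimension at most $3/2$. The results are applied to a Euclidean location problem.

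*Keywords:* multi-objective program, properly efficient solution, LFS function, Pareto frontier, extended formulation, additive separability

*AMS classification:* 90C29, 90C25, 53A60

## 1. INTRODUCTION

Every efficient point of a linear multi-objective program is properly efficient in the sense of Geoffrion [5]; see Isermann [7]. Zhou, Sharifi Mokhtarian and Zlobec [15] extended this to differentiable convex functions with locally flat surfaces. Neralić and Zlobec [10] treated the nonsmooth LFS functions of [14].

The conclusion of these theorems concerns only the values of the objectives. The hypothesis depends on how the program is written. One may therefore hope to widen their scope by changing the variables, adding new ones, and choosing other convex functions with the same Pareto frontier. For two objectives this works: every smooth convex arc with negative slopes lies on the frontier of an LFS program.

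We show that it stops working at three objectives, and we determine what remains possible. Consider a smooth piece $y_m=\varphi(y_1,\dots,y_{m-1})$ of a convex frontier, with $\nabla\varphi<0$ and $m\ge3$. The following statements hold for convex reformulations in any finite number of variables.

* If a reformulation is LFS at one point, then $\nabla^2\varphi$ is, at that point, a nonnegative diagonal matrix plus a nonnegative multiple of $\nabla\varphi\nabla\varphi^T$ (Theorem 3.1). A single quadratic objective can violate this everywhere. For $m\ge5$ a generic piece violates it everywhere.
* For $m=3$ the condition, with positive coefficients, is also sufficient near any one prescribed point (Theorem 4.3). However, one reformulation can be LFS only on a set of dimension at most $3/2$ among the points of nonzero web curvature (Theorem 4.1).
* A reformulation that is LFS along the whole piece exists exactly when the piece is additive, that is, given by $\sum_k h_k(y_k)=0$ with concave increasing $h_k$ (Theorem 5.1). Without smoothness, local additivity is still necessary on a dense open set (Theorem 5.2).

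We know of no earlier description of the frontiers of LFS programs. The question is analogous to the existence of conic lifts of convex sets [3, 6], although LFS programs may contain arbitrary nonlinear functions of one variable.

Three classical ideas enter the proofs. The first is that convexity prevents flat level sets from turning; see Fenchel [4] and Reny [12]. Inequality (4.2) is a quantitative form of this. The second is the differential criteria for additivity, from web geometry [1, 11] and economics [2, 9]. The third is the counting argument of Kővári, Sós and Turán [8].

Section 2 translates the LFS hypotheses into geometry. Section 3 gives the obstruction at a point and Section 4 the dimension bound. The characterization is in Section 5 and the location problem in Section 6.

## 2. LFS FUNCTIONS AND FLAT POINTS

Consider

$$\text{(MP)}\qquad \operatorname{Min}\{\Phi^1(x),\dots,\Phi^m(x)\}\quad\text{s.t.}\quad f^i(x)\le0,\ i\in P,$$

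where $P$ is finite and all functions are finite and convex on $\mathbb R^n$. Let $F$ be the feasible set, $\Phi=(\Phi^1,\dots,\Phi^m)$, and $U=\Phi(F)+\mathbb R^m_+$. The set $U$ is convex. Inequalities between vectors are componentwise.

Let $D_f^{\le}(x)$ be the cone of feasible directions of $\{f\le f(x)\}$ at $x$. A convex $f$ is *LFS* at $x$ if this cone is polyhedral and, in case $x$ minimizes $f$, equals $\{d: f'(x;d)=0\}$. The result whose scope we study is the following.

**2.1. Theorem** ([10, Theorem 4.4, Corollary 4.6]). *Let $x^*$ be efficient and let all objectives be LFS at $x^*$. Assume that each constraint is either LFS at $x^*$ or negative somewhere on $\{x\in F:\Phi(x)\le\Phi(x^*)\}$. Then $x^*$ is properly efficient.*

**2.2. Definition.** Let $\Omega\subset\mathbb R^{m-1}$ be a bounded open box. Let $\varphi$ be convex and $C^\infty$ near $\overline\Omega$, with negative partial derivatives $\varphi_i$. The set

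$$S=\{y(z)=(z,\varphi(z)):z\in\Omega\}$$

is called a *patch*. The program (MP) is a *formulation* of $S$ if every point of $S$ equals $\Phi(x)$ for some efficient $x$.

Put $\nu(z)=(-\nabla\varphi(z),1)>0$. A program is a formulation of $S$ if, and only if,

$$S\subset\Phi(F)\quad\text{and}\quad \nu(z)\cdot(u-y(z))\ge0\quad(u\in U,\ z\in\Omega).\tag{2.1}$$

Indeed, in a formulation $y(z)$ is a boundary point of $U\supset S$, and a supporting hyperplane there must be tangent to $S$. The converse is clear. By (2.1) and [5], all feasible points with values in $S$ are properly efficient, with a common constant.

Every patch has the *standard formulation*: minimize $z_1,\dots,z_{m-1},\varphi(z)$ over $\overline\Omega$. Here and below, a smooth convex function on a closed box is extended to the whole space as the supremum of its tangent planes.

A convex set $C$ is *polyhedral at* $x\in C$ if it coincides near $x$ with $x+V$ for a polyhedral cone $V$. In that case $C\subset x+V$, and $C$ is polyhedral at all of its points near $x$. Since polyhedral cones are finitely generated, $C$ is polyhedral at $x$ exactly when its cone of feasible directions at $x$ is polyhedral.

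**2.3. Definition.** A feasible point $x$ is *flat* if $F$ and all sets $\{\Phi^k\le\Phi^k(x)\}$ are polyhedral at $x$. The *flat set* of a formulation of $S$ is

$$E=\{z\in\Omega: y(z)=\Phi(x)\text{ for some flat }x\}.$$

If Theorem 2.1 applies at $x^*$ and $\Phi(x^*)=y(z)$, then $z\in E$. To see this, use averaging to find $\hat x\in F$ with $\Phi(\hat x)\le\Phi(x^*)$ at which all non-LFS constraints are negative. By efficiency, $\Phi$ is constant on $[x^*,\hat x]$. For small $\varepsilon>0$, the point $x^*+\varepsilon(\hat x-x^*)$ is flat. Thus every upper bound on $E$ limits the use of Theorem 2.1.

Call a formulation *compact* if $\{x\in F:\Phi(x)\le u\}$ is compact for every $u$.

**2.4. Lemma.** *For every formulation of $S$ there is a compact one whose flat set is at least as large.*

*Proof.* Suppose that one of these sets is unbounded. Then there is $d\ne0$ such that $F+\mathbb R_+d\subset F$ and every function $\tau\mapsto\Phi^k(x+\tau d)$ is nonincreasing [13, Section 8]. Put

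$$\bar\Phi^k(x)=\lim_{\tau\to\infty}\Phi^k(x+\tau d),\qquad \bar F=\operatorname{cl}(F+\mathbb Rd).$$

At efficient points $\bar\Phi=\Phi$. Each $\bar\Phi^k$ is convex, nowhere $+\infty$, and finite somewhere, so it is finite and continuous. The set $\bar F$ is described by the convex constraint $\operatorname{dist}(x,\bar F)\le0$. Condition (2.1) passes to the limit, so we have a new formulation.

Suppose that $C$ is polyhedral at $x$ with cone $V$. Then every convex set between $C+\mathbb Rd$ and its closure is polyhedral at $x$, with cone $V+\mathbb Rd$.

Let $x$ be flat, with $\Phi(x)=y\in S$. The preceding remark applies to $\bar F$. It also applies to $\{\bar\Phi^k\le y_k\}$. Indeed, $S$ has points with smaller $k$th coordinate than $y$, so this set is the closure of $\{\bar\Phi^k<y_k\}$, which lies in $\{\Phi^k\le y_k\}+\mathbb Rd$. Hence $x$ remains flat.

The new program is invariant along $d$. Restrict it to $d^\perp$ and repeat. The number of variables drops at each step. □

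**2.5. Lemma.** *Let $z\in E$ and $y=y(z)$. There are a flat point $x^*$ with $\Phi(x^*)=y$, disjoint finite index sets $J_0,\dots,J_m$, nonzero vectors $a_j$, and numbers $s_j>0$ for $j\notin J_0$, with the following properties. Here $b_j=a_j\cdot x^*$ and $1\le k\le m$.*

(i) *Near $x^*$, the inequalities $a_j\cdot x\le b_j$ with $j\in J_0$ describe $F$, and those with $j\in J_k$ describe $\{\Phi^k\le y_k\}$. The set $J_k$ is nonempty. The vectors $a_j$, $j\in J_0$, belong to a countable set independent of $z$.*

(ii) *For $j\in J_k$ we have $\Phi^k=y_k$ on a nonempty relatively open subset of the hyperplane $a_j\cdot x=b_j$, and*

$$\psi_j(x):=s_j(\Phi^k(x)-y_k)+b_j-a_j\cdot x\ge0\quad\text{on }\mathbb R^n.$$

*For $j\in J_0$ we have $\psi_j(x):=b_j-a_j\cdot x\ge0$ on $F$.*

(iii) *There is a dependence $\sum_j\lambda_ja_j=0$ with all $\lambda_j>0$.*

(iv) *Let $\lambda\ge0$ be any dependence and put $\sigma_k=\sum_{j\in J_k}\lambda_js_j$. Then $\sigma$ is a nonnegative multiple of $\nu(z)$, and*

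$$\sum_j\lambda_j\psi_j(x)=\sigma\cdot(\Phi(x)-y).\tag{2.2}$$

*Proof.* On the convex set $X=\{x\in F:\Phi(x)\le y\}$ we have $\Phi=y$. The flat points of $X$ form a nonempty relatively open subset. Hence we can choose a flat $x^*$ in the relative interior of $X$.

Each point at which $F$ is polyhedral is interior to a rational box that meets $F$ in a polytope. So only countably many polyhedral cones occur for $F$, and we fix one description of each.

Since $\inf\Phi^k<y_k$, the set $\{\Phi^k\le y_k\}$ has nonempty interior and boundary $\{\Phi^k=y_k\}$. Let $J_k$ index the facets of its cone at $x^*$. This gives (i).

Take a point near $x^*$ in the relative interior of the $j$th facet. A subgradient of $\Phi^k$ there is a nonzero outer normal to the sublevel set, so it equals $a_j/s_j$ for some $s_j>0$. The subgradient inequality gives (ii).

The cone of $X$ at $x^*$ is $\{d:a_j\cdot d\le0\text{ for all }j\}$. It is a subspace, so all $a_j\cdot d$ vanish on it. Stiemke's theorem of the alternative gives (iii).

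Identity (2.2) is immediate. It shows that $y$ minimizes $u\mapsto\sigma\cdot u$ on $S$. Thus $\sigma\ge0$ is normal to $S$, which proves (iv). □

## 3. THE OBSTRUCTION AT A SINGLE POINT

**3.1. Theorem.** *Let $S$ be a patch with $m\ge3$. If $z$ belongs to the flat set of some formulation of $S$, then*

$$\nabla^2\varphi(z)=\operatorname{diag}(d_1,\dots,d_{m-1})+d_m\nabla\varphi(z)\nabla\varphi(z)^T\quad\text{for some }d_1,\dots,d_m\ge0.\tag{D}$$

The reason is that, near a flat point, the changes in the different objectives can be scaled down separately.

**3.2. Lemma.** *Consider a compact formulation, $z\in E$, $y=y(z)$, and $0<\rho<1$. For all sufficiently small $v$ with $y+v\in\Phi(F)$, the following holds. If*

$$w_k=\theta_kv_k\ \text{ with }\ 0\le\theta_k\le1\quad(1\le k\le m),\qquad \nu(z)\cdot w=\nu(z)\cdot v,$$

*then $y+\rho w\in U$.*

*Proof.* Use Lemma 2.5 and translate so that $x^*=0$ and $y=0$. Put $T=\nu(z)^\perp$. For $t\in T$ consider the linear system

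$$a_j\cdot d=s_jt_k\quad(j\in J_k,\ k\ge1),\qquad a_j\cdot d=0\quad(j\in J_0).$$

By (iv), every nonnegative dependence among the $a_j$ annihilates the right-hand side. By (iii), every dependence is a difference of two nonnegative ones. So the system has a solution $d=Mt$, with $M$ linear.

Let $\tilde x\in F$ satisfy $\Phi(\tilde x)=v$. Let $\bar x$ be the nearest point to $\tilde x$ in $X=\{x\in F:\Phi(x)\le0\}$. By compactness, $|\tilde x-\bar x|\to0$ uniformly as $v\to0$. Since $a_j\cdot\bar x\le0$ for all $j$, (iii) gives $a_j\cdot\bar x=0$.

Put $x'=\rho(\tilde x+M(w-v))$. For every $\theta\in[0,1]$ this point is the convex combination

$$x'=\rho\theta\tilde x+\rho(1-\theta)\bar x+(1-\rho)q_\theta,\qquad q_\theta=\frac{\rho}{1-\rho}\big[(1-\theta)(\tilde x-\bar x)+M(w-v)\big].$$

For small $v$, all the points $q_\theta$ lie in the neighbourhood in which (i) holds.

First take $\theta=1$. Then $a_j\cdot q_1=0$ for $j\in J_0$. Hence $q_1\in F$, and so $x'\in F$.

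Next take $\theta=\theta_k$. For $j\in J_k$,

$$a_j\cdot q_{\theta_k}=-\frac{\rho(1-\theta_k)}{1-\rho}\,\psi_j(\tilde x)\le0.$$

Thus $\Phi^k(q_{\theta_k})\le0$, and convexity gives $\Phi^k(x')\le\rho\theta_kv_k=\rho w_k$. □

*Proof of Theorem 3.1.* By Lemma 2.4 we may assume that the formulation is compact. Describe $u\in\mathbb R^m$ by the *normalized coordinates* $v_k=\nu_k(z)(u_k-y_k(z))$. Then $T=\{t:\sum t_k=0\}$. Define a symmetric bilinear form $B$ by

$$B(v,v)=\tfrac12\,\zeta^T\nabla^2\varphi(z)\,\zeta,\qquad \zeta_i=v_i/\nu_i(z)\quad(i<m).$$

Points of $U$ near $y(z)$ lie on or above the graph of $\varphi$. Therefore

$$\sum_k v_k\ge B(v,v)+o(|v|^2)\quad\text{on }U,\text{ with equality on }S.\tag{3.1}$$

Let $t\in T$ satisfy $t_i>0>t_j$, and let $0<\eta<\min(t_i,-t_j)$. Put $t'=t-\eta(e_i-e_j)$, where the $e_i$ are the unit vectors. Take a curve $v(r)=rt+O(r^2)$ on $S$.

For small $r>0$, Lemma 3.2 applies to $v(r)$ and $w(r)=v(r)-r\eta(e_i-e_j)$. These two vectors have the same sum of coordinates. Applying (3.1) to $v(r)$ and to $\rho w(r)$, we get

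$$\rho r^2B(t,t)\ge\rho^2r^2B(t',t')+o(r^2).$$

Divide by $r^2$ and let $r\to0$, then $\rho\to1$. This gives $B(t,t)\ge B(t',t')$. Letting $\eta\to0$, we find

$$B(t,e_i-e_j)\ge0\quad\text{whenever }t\in T,\ t_i>0>t_j.$$

Since $m\ge3$, the functionals $t_i$ and $t_j$ are independent on $T$. It follows that

$$B(t,e_i-e_j)=c_{ij}t_i-c_{ji}t_j\quad(t\in T),\qquad c_{ij},c_{ji}\ge0.$$

For distinct $i,j,l$, the symmetry of $B$ gives $c_{ij}=B(e_i-e_l,e_i-e_j)=c_{il}$. So $c_{ij}=c_i$ does not depend on $j$. The vectors $e_i-e_j$ span $T$, and hence

$$B(t,t)=\sum_kc_kt_k^2\quad(t\in T).\tag{3.2}$$

Substituting $t_i=\nu_i\zeta_i$ and $t_m=\nabla\varphi(z)\cdot\zeta$ yields (D), with $d_k=2c_k\nu_k^2$. □

**3.3. Example.** For $m\ge3$ consider

$$\operatorname{Min}\Big\{z_1,\ \dots,\ z_{m-1},\ -\sum_iz_i+\tfrac12|z|^2+\tfrac12(z_1-z_2)^2\Big\}\quad\text{s.t.}\quad -\tfrac14\le z_i\le\tfrac14 .$$

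The last objective $\varphi$ is strongly convex with $\nabla\varphi<0$, and all other functions are linear. Every feasible point is properly efficient, with a common constant.

Here $\varphi_{12}=-1$, whereas (D) requires $\varphi_{12}=d_m\varphi_1\varphi_2\ge0$. Hence there is no formulation of this patch, in any number of variables, to which Theorem 2.1 applies at even one point with value in the patch. The same is true of all patches that are sufficiently $C^2$-close to it.

With five or more objectives this behaviour is typical.

**3.4. Corollary.** *Let $\varphi$ define a patch with $m\ge5$. Consider the pairs $(q,H)$, with $q\in\mathbb R^{m-1}$ and $H$ symmetric, for which $\varphi(z)+q\cdot z+\frac12z^THz$ also defines a patch. For almost all of them, every formulation of the new patch has an empty flat set.*

*Proof.* Suppose that the new function satisfies (D) at $z$ and has gradient $g$ there. Then

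$$H=\operatorname{diag}(d_1,\dots,d_{m-1})+d_mgg^T-\nabla^2\varphi(z),\qquad q=g-\nabla\varphi(z)-Hz.$$

So $(q,H)$ lies in the image of a smooth map of the $3m-2$ variables $(z,g,d)$. The space of pairs has dimension $(m-1)(m+2)/2$, which exceeds $3m-2$ for $m\ge5$. □

## 4. THE CASE OF THREE OBJECTIVES

For $m=3$, the equation in (D) has a unique solution $(d_1,d_2,d_3)$, so (D) restricts only signs. A second obstruction involves

$$K=\frac{\partial^2}{\partial z_1\partial z_2}\log\frac{\varphi_1}{\varphi_2}.$$

Up to a nonzero factor, $K$ is the Blaschke curvature of the web formed on $S$ by the level curves of the three objectives [1, 11].

**4.1. Theorem.** *For every formulation of a patch with $m=3$, the set $\{z\in E:K(z)\ne0\}$ has Hausdorff dimension at most $3/2$.*

We first divide $E$ into countably many classes on which the data of Lemma 2.5 can be compared. This construction is valid for every $m$.

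Fix $z\in E$. By Lemma 2.5(iii), the cone of nonnegative dependences has an extreme ray with a positive entry outside $J_0$. Discard all indices outside the support of this ray. The dependences among the remaining $a_j$ form a line.

For each remaining $j\notin J_0$, choose a signed coordinate vector $e^j$ with $a_j\cdot e^j>0$. Rescale $(a_j,b_j,s_j)$ so that $a_j\cdot e^j=1$. Let $\lambda>0$ be the dependence with $\sum\lambda_j=1$. The linear map

$$\Lambda\mu=\Big(\sum_j\mu_ja_j,\ \sum_j\mu_j\Big)$$

is injective. By Lemma 2.5(ii), for $j\in J_k$, $k\ge1$, there is a ball $D_j\subset(e^j)^\perp$ with rational centre and radius such that

$$\Phi^k\big(\xi+(b_j-a_j\cdot\xi)e^j\big)=y_k(z)\quad(\xi\in D_j).\tag{4.1}$$

Finally, choose an integer $N$ such that

$$N^{-1}\le s_j\le N,\qquad \lambda_j\ge N^{-1},\qquad |\mu|\le N|\Lambda\mu|\ \text{ for all }\mu,\qquad \operatorname{dist}(z,\partial\Omega)\ge N^{-1}.$$

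Make these choices once for each $z$, using integers as indices. Two points belong to the same *class* if they have the same $N$, the same index sets, the same $a_j$ for $j\in J_0$, and the same $e^j$ and $D_j$ for $j\notin J_0$. There are countably many classes.

Below, primes denote the data of a second point $z'$ in the class of $z$. Constants may depend on the class.

**4.2. Lemma.** *Let $z,z'$ lie in one class, let $j\in J_k$ with $k\ge1$, and put $t=y_k(z)$, $t'=y_k(z')$. Then*

$$|a_j-a_j'|\le C\,(s_j-s_j')(t'-t).\tag{4.2}$$

*If the formulation is compact and $|z-z'|$ is below a positive constant depending on the class, then also*

$$|s_j-s_j'|\le C|t-t'|,\qquad |\lambda-\lambda'|\le C|z-z'|^2.\tag{4.3}$$

*Proof.* Omit the index $j$. The affine function

$$\ell(x)=b'-b+(a-a')\cdot x-s(t'-t)$$

is constant in the direction $e$. Evaluate $\psi\ge0$ at the points in (4.1) that belong to $z'$, and $\psi'\ge0$ at those that belong to $z$. This gives

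$$-(s-s')(t'-t)\le\ell(\xi)\le0\quad(\xi\in D).\tag{4.4}$$

Since $D$ is a fixed ball, (4.2) follows. Moreover, $|\ell|\le C|s-s'||t-t'|$ on any fixed bounded set.

Now let the formulation be compact. Then the feasible points with values in $S$ form a bounded set. There is $h_0>0$, depending only on the class, with the following property. For $0<h\le h_0$ and either sign, we can find $\tilde z\in\Omega$ with

$$y_k(\tilde z)=t\pm h,\qquad |\tilde z-z|\le Ch.$$

Choose the sign of $s-s'$, and take $\tilde x\in F$ with $\Phi(\tilde x)=y(\tilde z)$. The vector $\sigma$ is bounded and normal to $S$ at $y(z)$, so (2.2) gives $\psi(\tilde x)\le Ch^2$. From the identity

$$\psi'-\psi=(s'-s)(\Phi^k-t')+\ell$$

we obtain

$$0\le\psi'(\tilde x)\le Ch^2-|s-s'|\,h+C_1|s-s'||t-t'|.$$

Hence $|s-s'|\le2Ch$ whenever $2C_1|t-t'|<h\le h_0$. Letting $h$ decrease to $2C_1|t-t'|$ proves the first inequality in (4.3).

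By (4.2), we now have $|a_j-a_j'|\le C|z-z'|^2$ for every $j$. The second inequality follows from

$$\Lambda(\lambda-\lambda')=\Big(\sum_j\lambda_j'(a_j'-a_j),\ 0\Big).\qquad\square$$

*Proof of Theorem 4.1.* Assume, by Lemma 2.4, that the formulation is compact. Hausdorff dimension is stable under countable unions. So we may fix a class and a closed square in $\Omega$ on a neighbourhood of which $|K|\ge c>0$. It then suffices to treat a subset $E'$ of their intersection with sufficiently small diameter.

Put $L=\log(\varphi_1/\varphi_2)$. By (4.3), on $E'$ each $s_j$, $j\in J_k$, is a Lipschitz function of $y_k$ alone. Since $\sigma$ is a positive multiple of $\nu$, for $z\in E'$ we have

$$L(z)=A_1(\lambda(z),z_1)-A_2(\lambda(z),z_2),\qquad A_k(\mu,t)=\log\sum_{j\in J_k}\mu_js_j(t).$$

The function $\log(\mu\cdot s)$ has bounded first and second derivatives when all entries lie in $[1/N,N]$. Hence $A_k$ is Lipschitz, and

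$$|A_k(\mu,t)-A_k(\mu,t')-A_k(\mu',t)+A_k(\mu',t')|\le C|\mu-\mu'||t-t'|.\tag{4.5}$$

For small $\delta>0$, *mark* the points of the grid $\delta\mathbb Z^2$ that are within distance $\delta$ of $E'$. Consider an axis-parallel rectangle with four marked corners and sides $r_1,r_2\ge\delta$. We claim that

$$r_1r_2\le C\delta\qquad\text{or}\qquad C^{-1}\le r_1/r_2\le C.\tag{4.6}$$

By symmetry, suppose that $r_1\le r_2$. Choose $z^{pq}\in E'$, $p,q\in\{0,1\}$, within $\delta$ of the corners, where $p$ refers to the first coordinate. Put $\lambda^q=\lambda(z^{0q})$, $t=z_1^{00}$ and $t'=z_1^{10}$.

By (4.3), $|\lambda(z^{1q})-\lambda^q|\le Cr_1^2$. Therefore

$$L(z^{1q})-L(z^{0q})=A_1(\lambda^q,t')-A_1(\lambda^q,t)+O(r_1^2+\delta),\qquad q=0,1.$$

Subtract these two equations and use (4.5), with $|\lambda^1-\lambda^0|\le Cr_2^2$. On the left we obtain, up to $O(\delta)$, the integral of $K$ over the rectangle. Thus

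$$c\,r_1r_2\le C(r_1r_2^2+r_1^2+\delta).$$

Since $E'$ has small diameter, the first term on the right can be absorbed on the left. So $r_1r_2\le C(r_1^2+\delta)$, which proves (4.6).

We now count as in [8]. Fix two grid rows at distance $r\le1$, and consider the columns marked in both. By (4.6), the distance between two such columns is at most $C\delta/r$ or lies in $[r/C,Cr]$.

Fix one such column. There are $O(1/r)$ grid columns within $C\delta/r$ of it. The remaining common columns lie in an interval of length $2Cr$. Cut this interval into $O(1)$ intervals shorter than $r/C$. In each of them the common columns have mutual distances at most $C\delta/r$, so there are $O(1/r)$ of them. The two rows therefore have $O(1/r)$ common marked columns.

Let $M_i$ be the number of marked points in column $i$. Summing over pairs of rows gives

$$\sum_i\binom{M_i}{2}\le\frac C\delta\sum_{1\le l\le1/\delta}\frac1{l\delta}\le C\delta^{-2}\log\frac1\delta .$$

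There are $O(1/\delta)$ columns, so the Cauchy–Schwarz inequality gives

$$\sum_iM_i\le C\delta^{-3/2}\Big(\log\frac1\delta\Big)^{1/2}.$$

The discs of radius $\delta$ around the marked points cover $E'$. This proves the theorem. □

The obstruction in Theorem 4.1 cannot be seen at any one point. The next result also shows that for $m=3$ condition (D) is sharp, apart from the case in which some $d_k$ vanishes.

**4.3. Theorem.** *Let $S$ be a patch with $m=3$, and let (D) hold at $z$ with $d_1,d_2,d_3>0$. Then the part of $S$ over some box around $z$ has a formulation in two variables in which all functions are LFS at a feasible point with value $y(z)$.*

*Proof.* Use the normalized coordinates $v_k$, which differ from the objectives by increasing affine maps. On $S$ we have $\sum v_k=\sum c_kv_k^2+O(|v|^3)$, with $c_k>0$ as in (3.2).

Let $\mathfrak m$ be the ideal of germs of smooth functions on $S$ that vanish at $v=0$. The squares of the linear forms $t_1$, $t_2$, $t_1+t_2$ are a basis of the binary quadratic forms. Their cubes, multiplied by linear forms, span the binary quartic forms. By Nakayama's lemma,

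$$\mathfrak m^2=(v_1^2,v_2^2,v_3^2),\qquad \mathfrak m^4=\mathfrak m\cdot(v_1^3,v_2^3,v_3^3).$$

So there are smooth germs $\gamma_k$ and $\beta_k$ on $S$ with

$$\sum v_k=\sum\gamma_kv_k^2,\qquad |v|^4=\sum\beta_kv_k^3,\qquad \gamma_k(0)=c_k,\quad\beta_k(0)=0.$$

For a parameter $\tau>0$ put

$$\Gamma_k=\gamma_k+\tau|v|^2-\tau\beta_kv_k,\qquad w_k=v_k-v_k^2\Gamma_k.$$

Then $\sum w_k=0$ identically. The map $v\mapsto w$ is a local diffeomorphism from $S$ to the plane $T$, and its differential at $0$ is the identity. Its inverse has the form

$$v_k=w_k+w_k^2G_k(w),\qquad G_k=\Gamma_k/(1-v_k\Gamma_k)^2.$$

We show that these three functions of $w$ are convex near $0$ when $\tau$ is large.

Fix $k$. Take linear coordinates $(w_k,\xi)$ on $T$, with $\xi$ measuring arc length on the line $w_k=0$. On this line $v_k=0$ and $G_k=\gamma_k+\tau|v|^2$. The parameter $\tau$ enters the diffeomorphism and its inverse only in terms of order at least four. Hence, on the line,

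$$G_k=c_k+p_k\xi+(q_k+\tau)\xi^2+O(|\xi|^3),$$

with $p_k$ and $q_k$ independent of $\tau$. As $w\to0$, the Hessian of $v_k$ is

$$2\begin{pmatrix}c_k+o(1)&w_k(p_k+o(1))\\ w_k(p_k+o(1))&w_k^2(q_k+\tau+o(1))\end{pmatrix}.$$

Fix $\tau$ with $c_k(q_k+\tau)>p_k^2$ for all $k$. Then the three Hessians are positive semidefinite near $0$.

Minimize $v_1(w),v_2(w),v_3(w)$ over a small square centred at $0$. All values lie in $S$, and no point of $S$ dominates another, so all feasible points are efficient. Near $0$ the function $v_k$ has the sign of $w_k$, so it is LFS at $0$. The constraints are linear. □

**4.4. Example.** Let $u=z_1+z_2$ and

$$\varphi(z)=-u+\frac{u^2}{1+z_1},\qquad |z_1|,|z_2|<\tfrac1{10}.$$

This function is convex, has negative partial derivatives, and has the sign of $-u$. So the standard formulation is LFS along the segment $u=0$. Since $\varphi_1/\varphi_2=1+u^2/(1+z_1)^2+O(|u|^3)$, on this segment $K=2/(1+z_1)^2\ne0$.

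Thus $3/2$ in Theorem 4.1 cannot be replaced by a number below $1$. We do not know the best value in $[1,3/2]$.

## 5. THE CHARACTERIZATION OF LFS FRONTIERS

**5.1. Theorem.** *For a patch $S$ with $m\ge2$ the following statements are equivalent:*

(i) *$S$ has a formulation in $m$ variables whose functions are differentiable and LFS at every point.*

(ii) *$S$ has a formulation whose flat set has positive outer measure in every nonempty open subset of $\Omega$.*

(iii) *There are concave increasing $C^1$ bijections $h_k:\mathbb R\to\mathbb R$ such that*

$$h_1(y_1)+\dots+h_m(y_m)=0\quad(y\in S).$$

*For $m=2$ these statements are always true.*

*Proof.* The implication (i)⇒(ii) is clear. If (iii) holds, consider

$$\operatorname{Min}\{h_1^{-1}(x_1),\dots,h_m^{-1}(x_m)\}\quad\text{s.t.}\quad-\sum_kx_k\le0.$$

Each objective is a convex function of one variable with positive derivative, so it is LFS everywhere. The efficient points are those with $\sum x_k=0$. This proves (i).

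For $m=2$, statement (iii) holds with $h_2(t)=t$ and $h_1=-\varphi$, extended affinely outside $\Omega$. It remains to prove (ii)⇒(iii) for $m\ge3$.

By Theorem 3.1, (D) holds on a dense set, with

$$d_m=\kappa:=\frac{\varphi_{12}}{\varphi_1\varphi_2},\qquad d_i=\varphi_{ii}-\kappa\varphi_i^2\quad(i<m).$$

By continuity it holds everywhere. We claim that the partial derivatives of $\kappa$ satisfy

$$\kappa_i\varphi_j=\kappa_j\varphi_i\quad\text{for all }i,j<m.\tag{5.1}$$

For $m=3$,

$$K=\partial_1(\kappa\varphi_2)-\partial_2(\kappa\varphi_1)=\kappa_1\varphi_2-\kappa_2\varphi_1,\tag{5.2}$$

and $K\equiv0$ by (ii) and Theorem 4.1. For $m\ge4$, take distinct $i,j,l<m$ and differentiate $\varphi_{il}=\kappa\varphi_i\varphi_l$. This gives

$$\varphi_{ijl}=\kappa_j\varphi_i\varphi_l+2\kappa^2\varphi_i\varphi_j\varphi_l.$$

Symmetry in $i$ and $j$ yields (5.1).

The remaining integration is classical. The level sets of $\varphi$ in $\Omega$ are connected. To see this, identify $\Omega$ with $\mathbb R^{m-1}$ by increasing homeomorphisms of the coordinates. On each line parallel to $(1,\dots,1)$, the function $\varphi$ decreases strictly through all of $\varphi(\Omega)$. So each level set is a continuous graph over a hyperplane.

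By (5.1), therefore, $\kappa=\omega\circ\varphi$ for a smooth bounded $\omega\ge0$ on the interval $\varphi(\Omega)$. Choose $h_m$ with $h_m'>0$ and $h_m''=-\omega h_m'$. Then $h_m$ is concave, and

$$\nabla^2(h_m\circ\varphi)=h_m'(\varphi)\operatorname{diag}(d_1,\dots,d_{m-1}).$$

Hence $h_m(\varphi(z))=-\sum_{i<m}h_i(z_i)$ with concave $h_i$. The derivatives $h_m'$ and $h_i'=-h_m'(\varphi)\varphi_i$ lie between positive constants. Extending all $h_k$ affinely gives (iii). □

Additivity remains necessary, on a dense open set, for nonsmooth frontiers.

**5.2. Theorem.** *Let $\varphi$ be continuous on an open box $\Omega$ and strictly decreasing in each variable. Suppose that every point of its graph is the value of a flat efficient point of one convex program (MP). Then, near each point of a dense open subset of $\Omega$, the graph satisfies an equation $\sum_kh_k(y_k)=0$ with concave, strictly increasing $h_k$.*

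*Proof.* Lemma 2.5(i)–(iii), the construction of the classes, and inequalities (4.2) and (4.4) use neither smoothness nor compactness. By Baire's theorem, every nonempty open subset of $\Omega$ contains a box $\Omega'$ in which one class is dense. We consider only points of this class in $\Omega'$.

For $j\in J_k$, $k\ge1$, their levels $t=y_k(z)$ are dense in an interval. Sum (4.2) along an increasing chain of levels from $t$ to $t'$ with steps at most $\varepsilon$. The values of $s_j$ are nonincreasing along the chain and lie in $[1/N,N]$. So $|a_j-a_j'|\le CN\varepsilon$. Hence all $a_j$ are constant, and so is $\lambda$. For $j\in J_0$, the number $b_j=\max_{x\in F}a_j\cdot x$ is also constant.

For $j\in J_k$, (4.4) now gives $b_j'\le b_j+s_j(t'-t)$. Thus $b_j=H_j(y_k)$, where $H_j$ is the infimum, over our points, of the affine functions $\tau\mapsto b_j+s_j(\tau-t)$. The function $H_j$ is concave, with slopes in $[1/N,N]$.

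Put $h_k=\sum_{j\in J_k}\lambda_jH_j$. Since $\sum_j\lambda_jb_j=0$, the sum $\sum_kh_k(y_k(z))$ is constant on a dense subset of $\Omega'$, and hence on $\Omega'$.

At least one $J_k$ with $k\ge1$ is nonempty. If another set $J_l$, $l\ge1$, were empty, we could move along the graph changing only $y_k$ and $y_l$, and the sum would change. So all $h_k$ are strictly increasing. Finally, absorb the constant into $h_1$. □

## 6. APPLICATION

Distances in the $l_1$ and $l_\infty$ norms are LFS, while Euclidean distances in general are not [10]. We show that reformulation does not remove this difference.

**6.1. Example.** A facility $x\in\mathbb R^2$ is to serve three sites $p_1,p_2,p_3$, which span a triangle of area $A>0$. Consider

$$\operatorname{Min}\{|x-p_1|^2,\ |x-p_2|^2,\ |x-p_3|^2\}.$$

Let $x$ be an interior point of the triangle, with barycentric coordinates $w_k>0$, and put $g_k=p_k-x$. Then

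$$w\cdot(\Phi(x+h)-\Phi(x))=|h|^2.$$

So $x$ is properly efficient. Near $x$ the functions $\Phi^1,\Phi^2$ are coordinates, and the values of $\Phi$ form a patch with $\nu=w/w_3$. The equation in (D) becomes

$$|h|^2=2w_3\sum_kd_k(g_k\cdot h)^2\quad(h\in\mathbb R^2).$$

Let $\{i,j,k\}=\{1,2,3\}$. Evaluating the associated bilinear forms at $g_i$ and $g_j$, both rotated through a right angle, gives

$$d_k=-\frac{g_i\cdot g_j}{8A^2\,w_iw_jw_3}.\tag{6.1}$$

Three conclusions follow.

(a) *If some side of the triangle is seen from $x$ under an acute angle, then no formulation of a patch around $\Phi(x)$ has a flat point with that value.* This is Theorem 3.1.

(b) *If all three sides are seen under obtuse angles, as they are from the incentre, then a small patch around $\Phi(x)$ has a formulation that is LFS at a point with that value.* This is Theorem 4.3.

(c) *In any one formulation of a patch of this frontier, the locations that correspond to flat points form a set of Hausdorff dimension at most $3/2$. In particular, this set has area zero.*

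To prove (c), note that by (5.2) the function $K$ vanishes exactly where the derivative of $\kappa=d_3$ along the circles centred at $p_3$ vanishes. Taken with respect to the angle, this derivative is a rational function of $x$.

It is not identically zero. Follow a small circle around $p_3$ towards the side $p_3p_1$. The denominator in (6.1) tends to zero, while $g_1\cdot g_2$ has a nonzero limit for all but finitely many radii. Hence $\kappa$ is unbounded, and so not constant, on such an arc.

Thus $K$ vanishes only on an algebraic set of dimension at most one. Theorem 4.1 now gives (c).

Conclusions (a) and (c) also hold for the unsquared Euclidean distances. Replacing each objective $\Phi^k$ of a formulation by $\max(\Phi^k,0)^2$ preserves convexity, and it preserves efficiency and flatness at points with positive values.
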